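\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\bf Proximal Identification With External Controls:\\ A Proof by One Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active-controlled HIV prevention trial does not observe the risk its participants would have faced under placebo. Song et al.\ (2026) identify this risk from censored external controls and a pair of negative controls. Their main theorem gives an outcome bridge formula, a treatment bridge formula and a doubly robust formula, each with its own derivation. We obtain all three from one calculation. For arbitrary working functions, the error of the doubly robust formula is the mean of a product of two residuals. Conditional independence replaces these by functions of the confounders, and under completeness each bridge equation sets one factor to zero. The other two formulas are the cases in which one working function is zero. The proof allows a general unmeasured confounder and non-unique bridges, and only one of the two bridges has to exist.
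\end{abstract}

\noindent{\it Keywords:} censoring, completeness, double robustness, negative controls

\section{External Controls in HIV Prevention Trials}

\subsection{HPTN 083 and the counterfactual placebo risk}

HPTN 083 compared injectable cabotegravir with daily oral prophylaxis and had no placebo arm. To estimate absolute efficacy, \citet{song} borrow the placebo arm of the Antibody Mediated Prevention study. The two populations may differ in local transmission risk, which neither study recorded. Song et al.\ therefore use geographic region as a negative control exposure and baseline sexually transmitted infection as a negative control outcome. Their Theorem 1 justifies the resulting inverse probability of censoring weighted (IPCW) estimators, and it is the subject of this paper.

\subsection{Steps in the existing proof}

After removing the censoring weights, the original proof \citep[Supplement S2.1]{song} makes four arguments. The first derives a latent outcome equation in the external study, transfers it to the primary study and integrates it. The second derives a latent treatment equation from a Bayes identity for reciprocal propensity scores, and follows it with a reweighting calculation. The last two verify double robustness, using a different decomposition for each bridge.

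\subsection{Review of proximal identification arguments}

Completeness was used to pass from an observed equation to a latent one by \citet{miao} for the outcome bridge and by \citet{cui} for the treatment bridge. \citet{ying} treat censored outcomes. In recent work on external controls, \citet{park} also derive the two latent equations before the identification formulas. They write the treatment equation without a ratio, as we do in our proof.

The shortest earlier route known to us uses duality. When both bridges exist, the two single-bridge formulas agree by iterated expectation, so only one needs a causal argument \citep{kallus,su}; see also \citet[Supplement S5]{song}. This route still proves one formula directly, deduces the second, and checks double robustness in two cases. It also ties the second formula to the existence of the first bridge.

Our starting point is instead the classical factorization of the error of augmented inverse probability weighting \citep{rrz,ld}. Product forms of the bias are studied in general by \citet{rsr}. They are also familiar in proximal inference, where they multiply the differences between the working functions and two true bridges; see, for example, \citet[Theorem 11]{ham}. In that form they presuppose that the bridges exist and that identification has been proved.

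\subsection{Proof development}

We factor the error against the counterfactual outcome itself, before imposing either bridge equation. The product formula then proves identification, and none of the three formulas needs a derivation of its own. The factorization, the use of completeness and the censoring weights \citep{rr} are known ideas. Our contribution is the single argument that combines them.

Section~\ref{sec:methods} states the assumptions and the theorem. Section~\ref{sec:case} works through a binary example, and Section~\ref{sec:discussion} compares the proofs. The complete proof is in Supplement~\ref{supp:proof} and invokes none of the results cited above.

\section{Methods}\label{sec:methods}

\subsection{Notation and setup}

Let $R=0$ indicate the primary trial and $R=1$ the external placebo arm, with $0<P(R=1)<1$. Write $X$ for the baseline covariates, $U$ for the unmeasured confounder, $Z$ for the negative control exposure and $W$ for the negative control outcome. These take values in standard Borel spaces. With event time $T^*$ and censoring time $C$, follow-up records $T=\min(T^*,C)$ and $\Delta=I(T^*\le C)$. The event time under placebo is $T^*(0)$, and consistency gives $T^*=T^*(0)$ when $R=1$. For a fixed time $t$, put
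\[
Y=I(T^*(0)\le t),\qquad \psi=E[Y\mid R=0],\qquad \pi=P(R=1\mid U,X).
\]
The target is $\psi$.

\begin{assumption}[Negative controls]\label{a:nc}
$(Z,R)\indep (T^*(0),W)\mid U,X$.
\end{assumption}

Song et al.\ impose this condition, their Assumption $1^*$, on a binary confounder $U_b$. We leave $U$ unrestricted; Supplement~\ref{supp:match} checks that their statement is covered.

\subsection{Semiparametric IPCW identification}

The other three assumptions are also theirs. Equalities between random variables are understood almost surely, and those conditional on $R=1$ almost surely in the external study.

\begin{assumption}[Positivity]\label{a:pos}
There is a constant $c>0$ with $P(c<\pi<1-c\mid R=0)=1$.
\end{assumption}

\begin{assumption}[Completeness]\label{a:comp}
Under $P(\cdot\mid X=x,R=1)$, for almost every $x$, a square-integrable $g(U)$ is zero whenever (a) its conditional mean given $Z$ is zero, or (b) its conditional mean given $W$ is zero.
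\end{assumption}

Thus each negative control detects every nonzero function of the confounder within a covariate stratum of the external study.

\begin{assumption}[Censoring]\label{a:cens}
The censoring hazard satisfies
\[
\lambda_C(s\mid T>s,Z,X,U,W,T^*,R=1)=\lambda_C(s\mid T>s,Z,X,R=1).
\]
\end{assumption}

Define the censoring survival curve and the weighted outcome by
\[
G(s\mid Z,X)=\exp\Big\{-\int_0^s\lambda_C(r\mid T>r,Z,X,R=1)\,dr\Big\},
\qquad
\widetilde Y=\frac{\Delta I(T^*\le t)}{G(T^*\mid Z,X)}.
\]
The denominator is the quantity that Song et al.\ write as $P(C>T^*\mid Z,X,R=1)$. As their formulas require, it is taken to be positive on $\{R=1,T^*\le t\}$, and we set $\widetilde Y=0$ off that event. If censoring has atoms, read Assumption~\ref{a:cens} for hazard measures and $G$ as the product integral over $[0,s)$.

\begin{theorem}[Semiparametric IPCW identification; Song et al., 2026]\label{thm}
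Let Assumptions \ref{a:nc}--\ref{a:cens} hold. For square-integrable $h(W,X)$ and $q(Z,X)$, consider the bridge equations
\begin{align}
&E[\widetilde Y-h(W,X)\mid Z,X,R=1]=0,\label{eq:h}\\
&E[q(Z,X)\mid W,X,R=1]=\frac{P(R=0\mid W,X)}{P(R=1\mid W,X)}.\label{eq:q}
\end{align}
If $h$ solves \eqref{eq:h}, then
\begin{equation}\label{eq:or}
\psi=E[h(W,X)\mid R=0].
\end{equation}
If $q$ solves \eqref{eq:q}, then
\begin{equation}\label{eq:ipw}
\psi=\frac{E[Rq(Z,X)\widetilde Y]}{P(R=0)}.
\end{equation}
If at least one of the two equations holds, then
\begin{equation}\label{eq:dr}
\psi=\Psi(h,q):=\frac{E\big[Rq(Z,X)\{\widetilde Y-h(W,X)\}+(1-R)h(W,X)\big]}{P(R=0)}.
\end{equation}
In particular, $\psi$ is nonparametrically identified when either equation has a square-integrable solution.
\end{theorem}

The idea of the proof is as follows. Once $\widetilde Y$ is replaced by $Y$, the scaled error $P(R=0)\{\psi-\Psi(h,q)\}$ is the mean of
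\begin{equation}\label{eq:factor}
(1-R)Y-Rq\,(Y-h)-(1-R)h=(1-R-Rq)(Y-h).
\end{equation}
Given $(U,X)$, the first factor depends only on $(Z,R)$ and the second only on $(Y,W)$. These are the two groups that Assumption~\ref{a:nc} separates. With
\begin{equation}\label{eq:ab}
\alpha=\frac{E[1-R-Rq\mid U,X]}{\pi},\qquad \beta=E[Y-h\mid U,X],
\end{equation}
we obtain, for all square-integrable $h$ and $q$,
\begin{equation}\label{eq:error}
\psi-\Psi(h,q)=\frac{E[R\alpha\beta]}{P(R=0)}.
\end{equation}
Completeness turns \eqref{eq:h} into $R\beta=0$ and \eqref{eq:q} into $R\alpha=0$. Either one removes the error.

\section{Case Study: A Binary Confounder}\label{sec:case}

An artificial example illustrates \eqref{eq:error} and shows that either bridge can exist without the other. Let $X$ be uniform on $(0,1)$, let $U$ be an independent fair sign, and suppose there is no censoring. Given $(U,X)$, let $R$, $T^*(0)$, $Z$ and $W$ be independent, with $Z,W\in\{-1,1\}$ and
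\begin{align*}
\pi&=(2-U)/4, & E[Y\mid U,X]&=0.04+0.02U,\\
E[Z\mid U,X]&=\rho_Z(X)U, & E[W\mid U,X]&=\rho_W(X)U,
\end{align*}
where $0<\rho_Z,\rho_W<1$. All four assumptions hold. Completeness holds because, for each $x$, the $2\times2$ joint probability matrix of $U$ and either proxy in the external study is nonsingular. The placebo risk is $5\%$ in the primary trial and $3\%$ in the external study.

Every pair of working functions has the form $h=h_0(X)+h_1(X)W$ and $q=q_0(X)+q_1(X)Z$, so
\[
\alpha=\frac{5+4U}{3}-q_0-q_1\rho_ZU,\qquad
\beta=0.04+0.02U-h_0-h_1\rho_WU.
\]
Adjusting for $X$ alone amounts to $h=0.03$ and $q=1$. Since $P(R=1)=1/2$ and $P(U=1\mid R=1)=1/4$, formula \eqref{eq:error} gives the error $\frac14(2)(0.03)+\frac34(-\frac23)(-0.01)=0.02$, as it should.

Setting $\beta=0$ and $\alpha=0$ gives the only candidates for the bridges:
\[
h=0.04+\frac{0.02\,W}{\rho_W(X)},\qquad q=\frac53+\frac{4Z}{3\rho_Z(X)}.
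\]
If $\rho_W(x)=x$ and $\rho_Z=1/2$, only $q$ is square-integrable. If the two choices are exchanged, only $h$ is. Theorem~\ref{thm} identifies $\psi$ in both cases, although neither has the pair of square-integrable bridges that the duality argument uses.

\section{Discussion}\label{sec:discussion}

The three identification formulas are instances of one error identity. Table~\ref{tab} lists what each proof does after the common step of removing the censoring weights. The factorization dispenses with the transfer of a latent equation between studies, the Bayes identity, the reweighting calculation, the duality step and the two verifications of double robustness.

\begin{table}[ht]
\centering\small
\caption{Three routes to Theorem~\ref{thm}.}\label{tab}
\begin{tabular}{p{.13\textwidth}p{.25\textwidth}p{.25\textwidth}p{.24\textwidth}}
\toprule
 & Original proof & Duality & Factorization\\
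\midrule
Formula \eqref{eq:or} & Completeness, transfer to $R=0$, integration & As in the original proof & Put $q=0$ in \eqref{eq:dr}\\[3pt]
Formula \eqref{eq:ipw} & Bayes identity, completeness, reweighting & Deduced from \eqref{eq:or}, using both bridges & Put $h=0$ in \eqref{eq:dr}\\[3pt]
Formula \eqref{eq:dr} & Two reductions, to \eqref{eq:or} and to \eqref{eq:ipw} & Two reductions, to \eqref{eq:or} and to \eqref{eq:ipw} & Identity \eqref{eq:error} and completeness\\
\bottomrule
\end{tabular}
\end{table}

Duality has the merit that, when both bridges exist, one half of Assumption~\ref{a:comp} suffices. This can also be read from \eqref{eq:factor}. If $q$ solves \eqref{eq:q}, the first factor has mean zero given $(W,X)$, so the error does not depend on $h$. We may then take $h$ to solve \eqref{eq:h} and use only part (a). Likewise, if $h$ solves \eqref{eq:h}, the error does not depend on $q$, and part (b) suffices.

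Our argument concerns exact identification. It does not address estimation of the bridges or the separate rare-event regression approximation of Song et al.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm}}\label{supp:proof}

\begin{proof}
\emph{The weights.} Assumption~\ref{a:pos} gives $0=P(\pi\le c,R=0)\ge(1-c)P(\pi\le c)$, so $\pi>c$ almost surely.

For $s<T^*$, the events $T>s$ and $C>s$ coincide. Assumption~\ref{a:cens} therefore specifies the conditional hazard of $C$ before $T^*$, and $P(\Delta=1\mid T^*,Z,X,U,W,R=1)=G(T^*\mid Z,X)$. With consistency, this gives
\begin{equation}\label{eq:ipcw}
E[R\widetilde Y\mid Z,X]=E[RY\mid Z,X].
\end{equation}
Hence $E[R|q|\widetilde Y]=E[R|q|Y]<\infty$, and we may replace $\widetilde Y$ by $Y$ in \eqref{eq:h}, \eqref{eq:ipw} and \eqref{eq:dr}.

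\medskip\noindent
\emph{The factorization.} Put $a=1-R-Rq$ and $b=Y-h$, and let $\alpha=E[a\mid U,X]/\pi$ and $\beta=E[b\mid U,X]$ as in \eqref{eq:ab}. All four are square-integrable. Given $(U,X)$, the variable $a-R\alpha$ is a mean-zero function of $(Z,R)$, and $b-\beta$ is a mean-zero function of $(Y,W)$. So Assumption~\ref{a:nc} gives
\begin{equation}\label{eq:swap}
E[a-R\alpha\mid Y,W,U,X]=0,\qquad E[b-\beta\mid Z,R,U,X]=0.
\end{equation}
By \eqref{eq:factor} and then \eqref{eq:swap},
\begin{equation}\label{eq:product}
P(R=0)\{\psi-\Psi(h,q)\}=E[ab]=E[R\alpha b]=E[R\alpha\beta].
\end{equation}
Multiply \eqref{eq:h} by $P(R=1\mid Z,X)$ and \eqref{eq:q} by $P(R=1\mid W,X)$, and use \eqref{eq:swap} again:
\begin{align*}
\eqref{eq:h}&\iff E[Rb\mid Z,X]=0\iff E[R\beta\mid Z,X]=0,\\
\eqref{eq:q}&\iff E[a\mid W,X]=0\iff E[R\alpha\mid W,X]=0.
\end{align*}
The rightmost conditions say that $E[\beta\mid Z,X,R=1]=0$ and $E[\alpha\mid W,X,R=1]=0$. Assumption~\ref{a:comp}, applied for almost every $x$ to $\beta(\cdot,x)$ or $\alpha(\cdot,x)$, gives $R\beta=0$ under \eqref{eq:h} and $R\alpha=0$ under \eqref{eq:q}. Either way \eqref{eq:product} vanishes, which proves \eqref{eq:dr}. Taking $q=0$ gives \eqref{eq:or}, and taking $h=0$ gives \eqref{eq:ipw}.

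Finally, $G$ is built from an observed-data hazard, and $T^*=T$ when $\Delta=1$. The bridge equations and $\Psi$ thus depend only on the observed law, so $\psi$ is identified.
\end{proof}

\subsection{Correspondence with the original statement}\label{supp:match}

Equations \eqref{eq:h}--\eqref{eq:dr} are equations (1)--(5) of \citet{song}. Their theorem is the case in which the confounder is a binary $U_b$ and both bridges exist.

They print Assumptions \ref{a:pos}--\ref{a:cens} for an underlying variable $U$, of which $U_b$ is a function, and apply them to $U_b$. Our proof covers either reading, since it uses those assumptions only through three facts that pass from $U$ to $U_b$. The bound $\pi>c$ passes by taking the conditional mean given $(U_b,X)$. Completeness passes because a function of $U_b$ is a function of $U$. Identity \eqref{eq:ipcw} does not mention the confounder and was derived without Assumption~\ref{a:nc}.

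Square-integrability may also be read in the external study alone. Indeed, $q$ enters only through $Rq$, and $cE[h^2]\le E[\pi h^2]=E[Rh^2]$ by Assumption~\ref{a:nc}.

\end{document}
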